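\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\one}{\mathbf{1}}

\title{\bf High-dimensional model selection consistency for colored graphical Gaussian models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Bayesian selection of the zeros and the equalities in a precision matrix under the colored $G$-Wishart prior. Li, Gao and Massam proved that Bayes factors are consistent when the number $p$ of variables is fixed. We give a prior on colored graphs under which the posterior, taken over all colored graphs, concentrates on the true one once the sample size satisfies $n\ge C(\Delta^{-2}+r^2)\log(np)$. Here $\Delta$ is the smallest gap between the values of two colors, or between an edge value and zero, $r$ is the largest number of nonzero entries in a row, and the true spectrum is bounded. Thus $p$ may be exponential in $n$. If the true row sums are bounded, or if the prior is truncated in spectral norm, then $n\ge C\Delta^{-2}\log(np)$ suffices. This is optimal up to a constant when $n$ is at most polynomial in $p$. We also show that, with equal prior probabilities, consistency holds up to $p$ of order $\sqrt{\log n}$ and in general no further.
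\end{abstract}

\noindent{\it Keywords:} Colored $G$-Wishart distribution; Matrix scaling; Product partition prior; Strong selection consistency

\section{Introduction}

A graphical Gaussian model describes conditional independence through the zeros of a precision matrix $K$. In the colored models of \citet{Hoj08}, groups of entries of $K$ are in addition required to be equal, and each group is drawn in its own color. A model with thousands of variables may then have only a handful of parameters. Such models are therefore most attractive when the number $p$ of variables is large compared with the sample size $n$. In most applications both the edges and the colors have to be learned from the data.

\citet{Li20} proposed a Bayesian method for this task, based on the colored $G$-Wishart prior of \citet{Massam18}. Their Theorem 5.1 says that, for fixed $p$ and a fixed competitor, the true colored graph has the larger posterior probability with probability tending to one. The proof uses a Laplace approximation in each of the two models. It gives no rate, and it does not apply when $p$ grows.

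Other work on colored models has mostly concerned estimation and computation. \citet{Li18} study Bayesian estimation in growing dimension for a known colored graph. \citet{LiSun20} select a colored graph by penalized composite likelihood, and leave the asymptotic theory open. \citet{Graczyk22} and \citet{Chojecki26} compute the normalizing constants for special families of colorings. More is known for uncolored graphs. \citet{Niu21} prove that a posterior on decomposable graphs concentrates on the true decomposable graph when $p=O(n^{\alpha})$ with $\alpha<1/3$. \citet{Lee21} allow $p\gg n$, with a prior supported on decomposable graphs that have $O(\{n/\log(n\vee p)\}^{1/3})$ edges. Outside the Bayesian framework, \citet{Ke15} recover groups of equal regression coefficients under a gap condition. For precision matrices with bounded row sums, the estimator of \citet{Cai11} has entrywise error of order $\{(\log p)/n\}^{1/2}$, so clustering its entries recovers colors separated by a large multiple of this amount.

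We know of no consistency result for the posterior on all colored graphs in growing dimension. There are two difficulties. First, a color class with $b$ elements can be split in $2^{b-1}-1$ ways at the cost of a single parameter. The usual penalty of a power of $p$ per edge and per parameter cannot control so many competitors. Second, a competitor may be dense and non-decomposable, and may have far more than $n$ parameters. Its marginal likelihood then has no closed form, and the Laplace approximation is not available.

In this paper we deal with both difficulties. We keep the colored $G$-Wishart prior within each model, and weight the models according to the sizes of their color classes. We then bound, for finite $n$, the total posterior probability of all wrong colored graphs. The bound allows $p$ to be exponential in $n$, lets the number of true colors grow, and places no restriction on the competitors. For bounded row sums it requires only the information-theoretically necessary separation, apart from a constant and the replacement of $\log p$ by $\log(np)$. We also determine the order of the largest dimension for which the equal prior probabilities of \citet{Li20} can be used.

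Section 2 fixes the notation and Section 3 introduces the prior. Section 4 states the consistency theorems. Section 5 gives a lower bound, and examples that explain the form of the prior and of the conditions. Section 6 lists some open questions. All proofs are in the Appendix.

\section{Preliminaries and notation}

Let $p\ge2$. A \emph{position} is a pair $e=(i,l)$ with $1\le i\le l\le p$. There are $N=p(p+1)/2$ positions, and $N+1\le p^2$. A \emph{colored graph} $G$ consists of a partition of the diagonal positions into vertex classes, a set $E_G$ of off-diagonal positions called edges, and a partition of $E_G$ into edge classes. We write $u\in G$ if $u$ is a class of either kind, and $d_G$ for the number of classes. Let $T^u$ be the symmetric zero-one matrix that indicates $u$, and put
\[
L_G=\Big\{K=\sum_{u\in G}\theta_uT^u:\ \theta\in\mathbb R^{d_G}\Big\},\qquad P_G=\{K\in L_G: K\succ0\}.
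\]
Every $L_G$ contains the identity matrix $I$. For matrices, $|\cdot|$ is the determinant, $\langle\cdot,\cdot\rangle$ the trace inner product, $\|\cdot\|_F$ the Frobenius norm and $\|\cdot\|$ the spectral norm.

The colored $G$-Wishart distribution on $P_G$ has density
\begin{equation}\label{cw}
p(K\mid G)=\frac{1}{I_G(\delta,D)}\,|K|^{(\delta-2)/2}\exp\{-\tfrac12\langle K,D\rangle\}
\end{equation}
with respect to $d\theta$, where $D\succ0$. We fix $\delta\ge2$, which makes it proper for all $G$ and $p$. For $\delta<2$ and large $p$ it is improper already when $L_G=\mathbb RI$. Let $\bX=(x^1,\dots,x^n)$ be a sample from $N_p(0,K_0^{-1})$, and let $S=\sum_i x^i(x^i)^\top$. A prior $p(G)$ on the set of all colored graphs leads to the posterior
\[
p(G\mid\bX)\propto p(G)\,\frac{I_G(\delta+n,D+S)}{I_G(\delta,D)}.
\]
Probabilities and expectations of functions of $\bX$ are always computed under $K_0$.

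The true colored graph $G_0$ is the smallest model containing $K_0$. Its vertex classes are the level sets of the diagonal of $K_0$, and its edge classes are the nonzero level sets of the off-diagonal part. We write $E_0=E_{G_0}$ and $d_0=d_{G_0}$. For $\kappa\ge1$, $0<\Delta\le1$ and $r\ge1$, let $\cK(\kappa,\Delta,r)$ be the set of symmetric matrices $K_0$ with the following properties.
\begin{enumerate}
\item All eigenvalues lie in $[1/\kappa,\kappa]$.
\item Distinct diagonal values differ by at least $\Delta$, and so do distinct members of the set $\{0\}\cup\{(K_0)_{il}:i<l\}$.
\item Each row has at most $r$ nonzero entries.
\end{enumerate}
Every positive definite matrix belongs to one of these classes. Since all entries lie in $[-\kappa,\kappa]$, the second property implies
\begin{equation}\label{d0}
d_0\le4\kappa/\Delta .
\end{equation}

\section{Prior for model selection}

Fix a constant $a\ge50$. No attempt is made to optimize numerical constants in this paper. Define
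\begin{equation}\label{w}
w(G)=\Big\{p^{-a(|E_G|+d_G)}\prod_{u\in G}|u|!\Big\}^2 .
\end{equation}
For a given edge set, these are the weights of a product partition model \citep{Hartigan90}. Splitting a class of size $b$ into classes of sizes $b'$ and $b-b'$ divides $w$ by $p^{2a}\binom b{b'}^2$, which outweighs the number of such splits. On the other hand, recoloring a single position changes $w$ by at most a fixed power of $p$. Hence the prior cannot overrule the data on any one entry.

Our main prior is
\begin{equation}\label{prior}
p(G)\propto w(G)\,I_G(\delta,D),\qquad\text{so that}\qquad p(G\mid\bX)\propto w(G)\,I_G(\delta+n,D+S).
\end{equation}
The conditional prior of $K$ given $G$ is still \eqref{cw}, but its normalizing constant cancels from the posterior. \citet{Wang15} used the same device for spike-and-slab priors. We will also treat the prior $p(G)\propto w(G)$ and the uniform prior.

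By the prior \emph{truncated at $M$} we mean the joint law of $(G,K)$ given by \eqref{cw} and \eqref{prior}, conditioned on $\|K\|\le M$.

We assume that the scale matrix is nonrandom and satisfies
\begin{equation}\label{D}
\lambda_{\min}(D)\ge(np)^{-1},\qquad \|D\|_F^2\le n .
\end{equation}
The customary choice $D=I$ satisfies \eqref{D} when $p\le n$. The choice $D=p^{-1/2}I$ satisfies it for all $n$ and $p$. With the latter choice the prior \eqref{prior} depends on none of $n$, $\kappa$, $\Delta$ and $r$.

\section{Model selection consistency}

We call a competitor $G\ne G_0$ \emph{overfitting} if $L_{G_0}\subset L_G$, and \emph{underfitting} otherwise. The following theorem bounds the posterior mass of all competitors of both kinds together.

\begin{theorem}\label{main}
Let $K_0\in\cK(\kappa,\Delta,r)$ and let $D$ satisfy \eqref{D}.
\begin{enumerate}
\item[(a)] There is a constant $C$, depending only on $\kappa$, $\delta$ and $a$, such that if
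\begin{equation}\label{size}
n\ge C(\Delta^{-2}+r^2)\log(np),
\end{equation}
then under the prior \eqref{prior}
\begin{equation}\label{conclusion}
\E\sum_{G\ne G_0}p(G\mid\bX)\le(np)^{-1/10}.
\end{equation}
\item[(b)] Under the prior truncated at $M\ge2\kappa$, the bound \eqref{conclusion} holds for every $r$ as soon as $n\ge C\Delta^{-2}\log(np)$, where $C$ now also depends on $M$.
\end{enumerate}
\end{theorem}

If $\Delta$ and $r$ are fixed, part (a) allows $p=e^{cn}$ for some $c>0$. If the absolute row sums of $K_0$ are at most $\kappa$, then $r\le2\kappa/\Delta$, and \eqref{size} also reduces to $n\ge C\Delta^{-2}\log(np)$. Neither part has a separate condition on the number of edges or colors of $G_0$. By \eqref{d0}, that number of colors may be as large as a multiple of $\{n/\log(np)\}^{1/2}$.

When $p$, $K_0$ and $D$ are fixed, all the conditions hold for large $n$, and changing $p(G)$ to any other positive prior multiplies the posterior odds by constants. Thus, for $\delta\ge2$, Theorem \ref{main} contains Theorem 5.1 of \citet{Li20}.

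The next theorem covers two priors that do not involve $I_G(\delta,D)$. Under the second one, posterior odds are the Bayes factors used by \citet{Li20}.

\begin{theorem}\label{explicit}
Let $K_0\in\cK(\kappa,\Delta,r)$, and let $D=\tau I$ with $1/p\le\tau\le1$ and $p\tau^2\le n$. There is a constant $C$, depending only on $\kappa$, $\delta$ and $a$, such that \eqref{size} and $n\Delta^2\ge Cd_0\log p$ together imply \eqref{conclusion} in each of the following cases:
\begin{enumerate}
\item[(a)] $p(G)\propto w(G)$;
\item[(b)] $p(G)$ is uniform and $p^2\le(\log n)/200$.
\end{enumerate}
\end{theorem}

For a bounded number of true colors, the additional condition in Theorem \ref{explicit} only changes the constant in \eqref{size}.

The proofs bound the expected square root of the posterior odds, an approach that goes back to \citet{Barron91} and \citet{Walker04}. Applied directly, it would require the signal to pay for the whole prior cost of $G_0$, which can be of order $|E_0|\log p$. We avoid this in three steps. A counting lemma compares each $w(G)$ with $w(G_0)$ in terms of the number of entries that $G$ must get wrong. Far from the truth, a matrix scaling argument shows that these entries cost enough likelihood. Scaling \citep{Sinkhorn64} was used in a similar spirit by \citet{Barak11} to bound the rank of sparse matrices. Near the truth, we cancel the integral over the parameters that $G$ shares with $G_0$, without approximating it. This last step is the reason that $d_0$ does not appear in \eqref{size}.

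\section{Lower bound and examples}

We first show that the separation required in Section 4 cannot be weakened by any method.

\begin{theorem}\label{fano}
Let $p\ge3$ and $0<\Delta\le1$. Every estimator $\hat G$, possibly randomized, satisfies
\[
\sup_{K_0\in\cK(2,\Delta,1)}\Pr(\hat G\ne G_0)\ge1-\frac{n\Delta^2/4+\log2}{\log p}.
\]
\end{theorem}

This applies to a draw from any posterior. So when $n$ is at most polynomial in $p$, the sample size in Theorem \ref{main}(b) is optimal up to a constant. The same is true of part (a) for bounded row sums.

The following examples show why we use unequal prior probabilities, why \eqref{w} contains factorials, and why \eqref{size} contains a term in $r$.

\begin{theorem}\label{examples}
Let $n\to\infty$, with $\delta$ and $a$ fixed. All limits are in probability.
\begin{enumerate}
\item[(a)] Let $K_0=I$, let $D=\tau I$ with $1/p\le\tau\le1$, and let $p(G)$ be uniform. If $p^2\ge1024\log n$, then $\max_Gp(G\mid\bX)/p(G_0\mid\bX)\to\infty$.
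\item[(b)] Let $K_0=I$, let $D$ satisfy \eqref{D}, and use the prior \eqref{prior} with the factorials deleted from \eqref{w}. If $p\ge5\log n$, then $p(G_0\mid\bX)\to0$.
\item[(c)] Let $p$ run through the primes congruent to $1$ modulo $4$, and put $\Delta=1/(2\sqrt p)$ and $n=\lfloor p^{3/2}\rfloor$, so that $n\Delta^2/\log(np)\to\infty$. Let $D$ satisfy \eqref{D}. There are matrices $K_0\in\cK(2,\Delta,p)$ for which the untruncated prior \eqref{prior} gives $p(G_0\mid\bX)\to0$.
\end{enumerate}
\end{theorem}

By Theorem \ref{explicit}(b) and Theorem \ref{examples}(a), the critical dimension for equal prior probabilities is of order $\sqrt{\log n}$. Beyond it, an exhaustive search with exact Bayes factors returns a wrong graph even for independent standard normal variables.

\section{Concluding remarks}

The colored $G$-Wishart posterior can recover the edges and the colors simultaneously when $p$ is much larger than $n$. Penalizing the numbers of edges and parameters by powers of $p$ is not enough for this, but accounting also for the sizes of the color classes is.

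Several questions remain. For the untruncated prior, Theorem \ref{examples}(c) rules out replacing $r^2$ in \eqref{size} by a power of $r$ below $3/2$, and we do not know the best exponent. Our results do not cover $D=I$ when $p>n$. They do not replace those for uncolored graphs, which need no gaps between nonzero entries. Finally, they concern the exact posterior, and say nothing about the running time of a search algorithm or a Markov chain.

\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{theorem}{0}

We prove the four theorems in the order in which they were stated.

\subsection{Proof of Theorem \ref{main}}

The two parts are proved together. In part (b), every $P_G$ is understood to be intersected with $\{\|K\|\le M\}$ when it is a domain of integration. The letter $c$ denotes positive constants that depend only on $\kappa,\delta,a$ and, in part (b), $M$. The constant $C$ is chosen last. Put
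\[
\Lambda=\log(np),\qquad m=n+\delta-2,\qquad t=\frac m{2n},\qquad R^2=\frac1{10}\Big(\frac\Lambda n\Big)^{1/2}.
\]
In both parts $\Lambda\le n\Delta^2/C$. By increasing $C$ we may assume that $n$ exceeds any given constant, that $n\le m\le1.1n$, and that $n^{-1/2}\le R\le1/100$. By \eqref{d0},
\begin{equation}\label{nR}
nR^2=\frac{(n\Lambda)^{1/2}}{10}\ge\frac{\sqrt C}{40\kappa}\,d_0\Lambda .
\end{equation}

We center at $K_*=(m/n)K_0$. This matrix has colored graph $G_0$, gaps of at least $\Delta$, and eigenvalues in $[1/\kappa,1.1\kappa]$. For a symmetric matrix $H$ let $\tilde H=K_*^{-1/2}HK_*^{-1/2}$. The ordered singular values satisfy
\begin{equation}\label{sv}
\sigma_i(H)/(2\kappa)\le\sigma_i(\tilde H)\le\kappa\,\sigma_i(H).
\end{equation}
Write $A=A(K)=\tilde K-I$, $W=K_0^{1/2}SK_0^{1/2}/n$ and $D_*=K_*^{1/2}DK_*^{1/2}$. By \eqref{D}, $\|D_*\|_F\le2\kappa\sqrt n$ and $\lambda_{\min}(D_*)\ge1/(\kappa np)$. The integrand of $I_G(\delta+n,D+S)$, divided by its value at $K_*$, is
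\[
F(K)=|I+A|^{m/2}\exp\{-\tfrac m2\langle A,W\rangle-\tfrac12\langle A,D_*\rangle\}.
\]
Since $nW$ is a sum of $n$ independent matrices $zz^\top$ with $z\sim N_p(0,I)$,
\begin{equation}\label{mgf}
\E\exp\{-\tfrac m4\langle A,W\rangle\}=|I+tA|^{-n/2}\qquad\text{whenever }I+tA\succ0.
\end{equation}

Let $Z_G=\int_{P_G}F\,d\theta$ and $Z_0=Z_{G_0}$. Split $Z_G=Z_G^{\rm in}+Z_G^{\rm out}$ according to whether $\|A\|_F\le R$ or not. Let $\Omega$ be the event $\tr(S+D)\le n^3p^2$. As $\E\tr(S+D)\le2\kappa np$, we have $\Pr(\Omega^c)\le1/(np)$. Define
\[
\alpha_G=\E(Z_G^{\rm in}/Z_0)^{1/2},\qquad \beta_G=\E\{(Z_G^{\rm out}/Z_0)^{1/2}1_\Omega\}.
\]
Suppose that $p(G\mid\bX)\propto\omega(G)Z_G$ for nonrandom weights $\omega$. In Theorem \ref{main}, $\omega=w$. From $x/(1+x)\le\sqrt x$ and the subadditivity of the square root we obtain
\begin{equation}\label{basic}
\E\sum_{G\ne G_0}p(G\mid\bX)\le\frac1{np}+\sum_{G\ne G_0}\Big\{\frac{\omega(G)}{\omega(G_0)}\Big\}^{1/2}(\alpha_G+\beta_G).
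\end{equation}

\subsubsection*{Comparison of a competitor with the true graph}

Let $\Gamma$ be the set of positions where $K_*$ is nonzero. For a colored graph $G$, let $\cU$ be the set of classes of $G_0$ that are unions of classes of $G$, and define
\begin{gather*}
j=\min_{K\in L_G}\#\{e\in\Gamma:K_e\ne(K_*)_e\},\qquad k=|E_G\setminus E_0|,\qquad g=d_G-d_0+j,\\
h=d_0-|\cU|,\qquad q=d_G-|\cU|=g-j+h.
\end{gather*}
We call $(j,k,g)$ the \emph{type} of $G$. An overfitting graph has $h=j=0$ and $q=g\ge1$. An underfitting graph has $h\ge1$.

\begin{lemma}\label{round}
Every $K\in L_G$ satisfies $|K_e-(K_*)_e|\ge\Delta/2$ for at least $j$ positions of $\Gamma$, and for at least $h/2$ positions in all. Consequently $\|A(K)\|_F^2\ge(j+h)\Delta^2/(48\kappa^2)$.
\end{lemma}

\begin{proof}
Round each diagonal entry of $K$ to the nearest diagonal value of $K_*$. Round each off-diagonal entry to the nearest among zero and the off-diagonal values of $K_*$. Break ties downwards. The resulting matrix $K'$ lies in $L_G$, and it agrees with $K_*$ wherever $|K_e-(K_*)_e|<\Delta/2$. This proves the first claim.

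Each position where $K'$ differs from $K_*$ leaves one level set of $K_*$ and joins another, so it affects at most two classes of $G_0$. An unaffected class is a nonzero level set of the diagonal or the off-diagonal part of $K'$, and so belongs to $\cU$. This proves the second claim. The last one follows from \eqref{sv} and $\max(j,h/2)\ge(j+h)/3$.
\end{proof}

\begin{lemma}\label{count}
We always have $g\ge0$, and
\[
\sum_{G\text{ of type }(j,k,g)}\{w(G)/w(G_0)\}^{1/2}\le p^{(2a+5)j-(a-5)(k+g)}.
\]
\end{lemma}

\begin{proof}
For each $G$ fix a matrix $K$ attaining the minimum that defines $j$. Let $J\subset\Gamma$ be the set of the $j$ positions where it differs from $K_*$, and let $J'=E_G\setminus E_0$. There are at most $p^{2(j+k)}$ possible pairs $(J,J')$. Every position of $\Gamma\setminus J$ belongs to a class of $G$, because $K$ is nonzero there. In particular $|E_G|\ge|E_0|+k-j$.

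Delete $J\cup J'$ from the classes of $G$. What remains is a partition of $\Gamma\setminus J$ into at most $d_G$ blocks, each inside one class of $G_0$. At least $d_0-j$ of the sets $u\setminus J$, $u\in G_0$, are nonempty. So the number of blocks exceeds the number of these sets by at most $g$, and $g\ge0$.

Now order each set $u\setminus J$ linearly, and make at most $g$ cuts in total between consecutive elements. This can be done in at most $p^{2g}\prod_{u\in G_0}|u|!$ ways. Each partition of the kind just described arises at least $\prod_v|v|!$ times, where $v$ runs over its blocks. Hence the sum of $\prod_v|v|!$ over these partitions is at most $p^{2g}\prod_{u\in G_0}|u|!$.

To recover $G$, take the $j+k$ positions of $J\cup J'$ one at a time. Each is left out, starts a new block, or joins a block $v$. These choices multiply the product of factorials by $1$, $1$ and $|v|+1$. The sum of the multipliers over all choices is at most $2+2(N-1)\le p^3$. Therefore
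\[
\sum_{G\text{ of type }(j,k,g)}\ \prod_{v\in G}|v|!\le p^{5(j+k)+2g}\prod_{u\in G_0}|u|!.
\]
It remains to use $|E_G|+d_G-|E_0|-d_0\ge k+g-2j$.
\end{proof}

For a symmetric matrix $H$ put $\varphi(H)=\sum_i\min\{\sigma_i(H)^2,1\}$. We will see that $n\varphi(A)$ measures the loss of likelihood at $K$. A perturbation of low rank can change many entries while keeping $\varphi$ small. The next lemma shows that it must then create many new edges.

\begin{lemma}\label{scaling}
Every $K\in L_G$ satisfies
\[
j\le k/4+16\kappa^2(\Delta^{-2}+r^2)\,\varphi(A(K)).
\]
If moreover $K\succ0$ and $\|K\|\le M+1$, with $M\ge2\kappa$, then $j\le16\kappa^2(M+1)^2\Delta^{-2}\varphi(A(K))$.
\end{lemma}

\begin{proof}
Put $H=K-K_*$ and $\phi=\varphi(H)$. By \eqref{sv}, $\phi\le4\kappa^2\varphi(A(K))$. The function
\[
\frac12\sum_{i,l}|H_{il}|e^{-z_i-z_l}+\sum_iz_i
\]
attains its minimum over $z\in[0,\infty)^p$. At a minimizer put $B_{il}=H_{il}e^{-z_i-z_l}$. The first-order conditions say that $\sum_l|B_{il}|\le1$ for every $i$, with equality if $z_i>0$. Thus $\|B\|\le1$. Also $\sigma_i(B)\le\sigma_i(H)$, because $B$ is $H$ multiplied on both sides by a contraction. It follows that $\|B\|_F^2\le\phi$.

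Let $s$ be the number of indices with $z_i>0$. The corresponding rows of $B$ contain at most $sr+2k$ nonzero entries, whose absolute values add up to $s$. The Cauchy--Schwarz inequality gives $s^2\le(sr+2k)\phi$. Hence $s\le r\phi+(2k\phi)^{1/2}$ and
\[
sr\le r^2\phi+(2kr^2\phi)^{1/2}\le k/4+3r^2\phi .
\]
At most $sr$ positions of $\Gamma$ involve one of these $s$ indices. At the other positions $B_e=H_e$, so at most $4\phi/\Delta^2$ of them have $|H_e|\ge\Delta/2$. By Lemma \ref{round}, $j\le k/4+(3r^2+4\Delta^{-2})\phi$, which proves the first claim.

In the second case $\|H\|\le M+1$, so $j\Delta^2/4\le\|H\|_F^2\le(M+1)^2\phi$.
\end{proof}

\subsubsection*{Bounds on the marginal likelihoods}

For a set $\cU$ of classes of $G_0$, let $Y_\cU$ be the integral of $F(K_*+\sum_{u\in\cU}x_uT^u)$ over the set of $x$ with $\|\sum_{u\in\cU}x_u\tilde T^u\|_F\le R$. An integral over a space of dimension zero means evaluation at its one point, so that $Y_\emptyset=1$.

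\begin{lemma}\label{denominator}
We have $Z_0\ge(np)^{-(d_0-|\cU|)}Y_\cU$. In particular $Z_0\ge(np)^{-d_0}$.
\end{lemma}

\begin{proof}
Put $h=d_0-|\cU|$. The case $h=0$ is immediate, so let $h\ge1$. A matrix $K$ in the domain of $Y_\cU$ has $\lambda_{\min}(K)\ge1/(2\kappa)$. Let $V=\sum_{u\in G_0\setminus\cU}z_uT^u$ with $|z_u|\le1/(np)$. Then $\|V\|_F\le1/n$ and $\|K\pm V\|\le2\kappa$. The eigenvalues $\mu_i$ of $K^{-1}V$ satisfy $\sum_i\mu_i^2\le4\kappa^2/n^2$. For large $n$, therefore, $K\pm V\succ0$ and
\[
F(K+V)F(K-V)=F(K)^2\prod_i(1-\mu_i^2)^{m/2}\ge F(K)^2/4 .
\]
By symmetry and the arithmetic-geometric mean inequality, the average of $F(K+V)$ over the cube of values of $z$ is at least $F(K)/2$. This cube has volume $(2/(np))^h$. Integrating over $K$ proves the lemma.
\end{proof}

\begin{lemma}\label{near}
For every $G$,
\[
\alpha_G\le(np)^{0.08+h/2}\,(p^2n^{-1/5})^q\exp\Big\{-\frac{n\Delta^2(j+h)}{2400\kappa^2}\Big\}.
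\]
\end{lemma}

\begin{proof}
We first separate the parameters shared by $G$ and $G_0$. Inside each $u\in\cU$ choose one class of $G$, and let $\mathcal V$ be the set of the other $q$ classes of $G$. Write
\begin{equation}\label{coordinates}
K=\sum_{u\in\cU}x_uT^u+\sum_{v\in\mathcal V}y_vT^v .
\end{equation}
The change of variables from $\theta$ to $(x,y)$ has unit Jacobian. Decompose $A(K)=A_1+A_2$, where $A_1=\sum_{u\in\cU}x'_u\tilde T^u$ is the orthogonal projection on the span of these $\tilde T^u$. For fixed $y$, the vector $x'$ is a translate of $x$. The matrix $A_2$ is an affine function of $y$ alone.

Each $y_v$ is an entry, or a difference of two entries, of the matrix \eqref{coordinates}. So this matrix has Frobenius norm at least $\|y\|_\infty/2\ge\|y\|_2/(2p)$, whatever $x$ is. By \eqref{sv}, all singular values of the linear part of $y\mapsto A_2$ are at least $1/(4\kappa p)$. Thus $A_2$ ranges over an affine space $\cA$ of dimension $q$, and $dy\le(4\kappa p)^q\,dA_2$, where $dA_2$ is Euclidean measure on $\cA$. Every point of $\cA$ equals $A(K)$ for some $K\in L_G$, as we see by taking $x'=0$. By Lemma \ref{round}, the distance $\rho$ from $0$ to $\cA$ satisfies
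\begin{equation}\label{rho}
\rho^2\ge(j+h)\Delta^2/(48\kappa^2).
\end{equation}

Suppose that $\|A(K)\|_F\le R$. By orthogonality, $\|A_1+sA_2\|_F\le R$ for $0\le s\le1$, and $\|A_2\|_F\le R$. Taylor's formula gives
\[
\log|I+A_1+A_2|-\log|I+A_1|\le\langle A_2,(I+A_1)^{-1}\rangle-\frac{\|A_2\|_F^2}{2(1+R)^2}.
\]
Since $(I+A_1)^{-1}=I-A_1+A_1^2(I+A_1)^{-1}$ and $\langle A_1,A_2\rangle=0$, the inner product is at most $\tr A_2+2R^2\|A_2\|_F$. With $K_1=K_*+\sum_{u\in\cU}x'_uT^u$ we obtain
\begin{align*}
\log\frac{F(K)}{F(K_1)}&\le\frac m2\langle A_2,I-W\rangle-0.24\,m\|A_2\|_F^2+(mR^2+\kappa\sqrt m)\|A_2\|_F\\
&\le Q(A_2)+12.5(mR^4+\kappa^2),
\end{align*}
where
\[
Q(A)=\frac m2\langle A,I-W\rangle-\frac m5\|A\|_F^2 .
\]
In the second line we twice used $bb'\le b^2/50+12.5\,b'^2$. Note that $12.5\,mR^4\le0.14\Lambda$.

Let $\cA_R$ be the part of $\cA$ where $\|A\|_F\le R$. If it is empty, then $\alpha_G=0$. Otherwise let $A^\circ$ maximize $Q$ on this compact convex set. Then $Q(A)\le Q(A^\circ)-(m/5)\|A-A^\circ\|_F^2$ on $\cA_R$. Integrating over $x'$ and $A_2$ and applying Lemma \ref{denominator}, we get
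\begin{equation}\label{inratio}
Z_G^{\rm in}/Z_0\le c\,(np)^{0.14+h}(4\kappa p)^q(5\pi/m)^{q/2}e^{Q(A^\circ)}.
\end{equation}

It remains to bound $\E e^{Q(A^\circ)/2}$. We have $t\le0.55$, and $b-\log(1+b)\le0.55\,b^2$ for $|b|\le0.1$. So for a fixed $A$ with $\|A\|_F\le2R$, \eqref{mgf} yields
\[
\E e^{Q(A)/2}\le\exp\{(0.275\,nt^2-m/10)\|A\|_F^2\}\le\exp\{-m\|A\|_F^2/50\}.
\]
Take a cube in $\cA$ with center $A^\circ$ and side $1/(p\sqrt m)$. Its points are within $1/(2\sqrt m)$ of $A^\circ$, so it lies in $\cA_{2R}$, and the average of $Q$ over it is at least $Q(A^\circ)-1/20$. Jensen's inequality gives $e^{Q(A^\circ)/2}\le2(p\sqrt m)^q\int_{\cA_{2R}}e^{Q/2}$. Therefore
\[
\E e^{Q(A^\circ)/2}\le2(p\sqrt m)^q\int_\cA e^{-m\|A\|_F^2/50}\,dA\le2(13p)^qe^{-m\rho^2/50}.
\]
Together with \eqref{inratio}, this shows that
\[
\alpha_G\le c\,(np)^{0.07+h/2}(c\,p^{3/2}n^{-1/4})^qe^{-n\rho^2/50}.
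\]
For large $n$ the lemma now follows from \eqref{rho}.
\end{proof}

\begin{lemma}\label{far}
For every $G$,
\[
\beta_G\le e^{-nR^2/2000}\,p^{36g-(2a+7)\max(j-k/4,\,0)}.
\]
\end{lemma}

\begin{proof}
Fix a positive definite $K\in L_G$ with coordinates $\theta$, and let $\lambda_i>-1$ be the eigenvalues of $A=A(K)$. By \eqref{mgf},
\[
\E F(K)^{1/2}=\exp\Big\{-\frac n2\sum_i\psi(\lambda_i)-\frac14\langle A,D_*\rangle\Big\},\qquad\psi(\lambda)=\log(1+t\lambda)-t\log(1+\lambda).
\]
From $\psi(0)=0$ and $\psi'(\lambda)=t(1-t)\lambda/\{(1+t\lambda)(1+\lambda)\}$ we get $\psi(\lambda)\ge\min(\lambda^2,1)/50$. Write $A=A_+-A_-$ for the spectral decomposition into positive and negative parts. Then $\|A_-\|_F^2\le\varphi(A)$, and
\[
\tr A_+\ge\|\tilde K\|-1\ge\|\theta\|_\infty/(2\kappa)-1\ge\|\theta\|_1/(2\kappa p^2)-1.
\]
Moreover $-\langle A,D_*\rangle\le2\kappa\{n\varphi(A)\}^{1/2}-\tr A_+/(\kappa np)$. Combining these bounds gives
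\begin{equation}\label{point}
\E F(K)^{1/2}\le c\exp\Big\{-\frac{n\varphi(A)}{200}-\frac{\|\theta\|_1}{8\kappa^2np^3}\Big\}.
\end{equation}

Divide $\mathbb R^{d_G}$ into the cubes of the lattice $\varepsilon\mathbb Z^{d_G}$, where $\varepsilon=(np)^{-3}$. In each cube that meets the domain of $Z_G^{\rm out}$, choose a point $K'$ of that domain and put $K^+=K'+p\varepsilon I\in L_G$. These points are nonrandom. Every $K\in P_G$ in the same cube satisfies $K\preceq K^+\preceq K+2p\varepsilon I$. Hence, on $\Omega$,
\[
F(K)\le F(K^+)\exp\{p\varepsilon\tr(S+D)\}\le eF(K^+).
\]
Each cube has volume less than one, so $(Z_G^{\rm out})^{1/2}\le\sqrt e\sum F(K^+)^{1/2}$ on $\Omega$. The coordinates of $K^+$ are at least as large in absolute value as those of $K'$. Let $\varphi_G$ be the infimum of $\varphi(A(K^+))$ over the cubes. Summing \eqref{point} over the lattice, we obtain
\begin{equation}\label{net}
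\E\{(Z_G^{\rm out})^{1/2}1_\Omega\}\le c\Big(2+\frac{16\kappa^2np^3}{\varepsilon}\Big)^{d_G}e^{-n\varphi_G/200}\le c\,(np)^{6d_G}e^{-n\varphi_G/200}.
\end{equation}

We have $\|A(K^+)\|_F\ge R-\kappa p^{3/2}\varepsilon\ge R/2$, so $\varphi_G\ge R^2/4$. We also apply Lemma \ref{scaling} to $K^+$. In part (a) we use its first inequality. In part (b) we use its second, which is allowed since $\|K^+\|\le M+1$. In either case the assumption on $n$ gives, for large $C$,
\[
n\varphi_G/400\ge(2a+7)\max(j-k/4,0)\log p .
\]
This is the only place where the term $r^2$ in \eqref{size} is needed. By \eqref{net} and Lemma \ref{denominator},
\[
\beta_G\le c\,(np)^{7d_0+6\min(g,p^2)}e^{-nR^2/1600}\,p^{-(2a+7)\max(j-k/4,\,0)}.
\]
Considering the cases $n\le p^5$ and $n>p^5$ separately, we see that
\[
(np)^{6\min(g,p^2)}\le p^{36g}\exp(6n^{2/5}\log n).
\]
Finally, by \eqref{nR}, $\log c+7d_0\Lambda+6n^{2/5}\log n\le nR^2/8000$ when $C$ is large.
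\end{proof}

\subsubsection*{Summation over the competitors}

For later use we allow any weights $\omega$ such that, for some $\Xi\ge1$,
\begin{equation}\label{weights}
\Big\{\frac{\omega(G)}{\omega(G_0)}\Big\}^{1/2}\le\Big\{\frac{w(G)}{w(G_0)}\Big\}^{1/2}p^{2g}\times
\begin{cases}1,&G\text{ overfitting},\\ \Xi,&G\text{ underfitting}.\end{cases}
\end{equation}
We divide the sum in \eqref{basic} into three parts, and bound each by Lemma \ref{count}, using $a\ge50$ and $p\ge2$.

By Lemma \ref{far}, the terms $\beta_G$ contribute at most
\[
\Xi e^{-nR^2/2000}\sum_{j,k,g\ge0}p^{-2j-(a/2-27/4)k-(a-43)g}\le3\,\Xi e^{-nR^2/2000}.
\]

For an overfitting graph, Lemma \ref{near} gives $\alpha_G\le(np)^{0.08}n^{-1/5}p^{2g}$. These terms contribute at most
\[
(np)^{0.08}n^{-1/5}\sum_{k\ge0,\ g\ge1}p^{-(a-5)k-(a-9)g}\le(np)^{-0.12}.
\]

For an underfitting graph we have $h\ge1$ and $q\le g+h$. Since $n\Delta^2\ge C\Lambda$, Lemma \ref{near} gives
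\[
\alpha_G\le(np)^{3h}p^{2g}e^{-n\Delta^2(j+h)/(2400\kappa^2)}\le p^{2g-(2a+7)j}e^{-n\Delta^2/(4800\kappa^2)}.
\]
These terms contribute at most $3\,\Xi e^{-n\Delta^2/(4800\kappa^2)}$. Altogether,
\begin{equation}\label{final}
\E\sum_{G\ne G_0}p(G\mid\bX)\le\frac1{np}+(np)^{-0.12}+3\,\Xi\big\{e^{-nR^2/2000}+e^{-n\Delta^2/(4800\kappa^2)}\big\}.
\end{equation}
For $\omega=w$ we may take $\Xi=1$. By \eqref{nR} and $n\Delta^2\ge C\Lambda$, the last term is then at most $1/(np)$ for large $C$. Since $n$ is large, \eqref{conclusion} follows. \qed

\subsection{Proof of Theorem \ref{explicit}}

We need to compare the prior normalizing constants. Write $I_G=I_G(\delta,\tau I)$.

\begin{lemma}\label{constants}
Let $1/p\le\tau\le1$. Any two colored graphs satisfy $I_{G'}/I_G\le2^\delta p^{3d_G+5d_{G'}}$. If $L_{G'}\subset L_G$, then $I_{G'}/I_G\le p^{3(d_G-d_{G'})}$.
\end{lemma}

\begin{proof}
By scaling, the ratio is $\tau^{d_G-d_{G'}}$ times its value at $\tau=1$. This factor is at most $p^{d_{G'}}$, and at most $1$ in the nested case. So let $\tau=1$. Put $\nu=\delta-2$ and $f(K)=|K|^{\nu/2}e^{-\tr K/2}$, with $0^0=1$. On positive semidefinite matrices, $f$ has maximum $\bar f=f(\nu I)$.

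Let $K\succeq0$, and let all entries of the symmetric matrix $V$ be less than $p^{-2}$ in absolute value. Then $K+I/p+V\succ K$, and the trace increases by at most $2$. Hence $f(K+I/p+V)\ge f(K)/e$. Taking $K=\nu I$ and integrating over $V\in L_G$ gives
\[
I_G\ge e^{-1}(2p^{-2})^{d_G}\bar f\ge p^{-3d_G}\bar f .
\]
In the nested case, with $q=d_G-d_{G'}\ge1$, use the coordinates \eqref{coordinates} with $\cU$ equal to the set of classes of $G'$. Integrating the same inequality over $K\in P_{G'}$ and $V=\sum_{v\in\mathcal V}y_vT^v$ gives $I_G\ge e^{-1}(2p^{-2})^qI_{G'}\ge p^{-3q}I_{G'}$.

For an upper bound, note that $\tr K\ge\|K\|_F\ge\|\theta\|_1/p$ on $P_{G'}$, so
\[
f(K)=(1-1/p)^{-p\nu/2}f\big((1-1/p)K\big)e^{-\tr K/(2p)}\le2^\nu\bar f\,e^{-\|\theta\|_1/(2p^2)}.
\]
Thus $I_{G'}\le2^\nu\bar f(4p^2)^{d_{G'}}\le2^\delta\bar fp^{4d_{G'}}$.
\end{proof}

Put $\Xi=2^\delta p^{4d_0}$. In case (a) we have $\omega(G)=w(G)/I_G$. Since $d_G\le d_0+g$, Lemma \ref{constants} implies \eqref{weights}. By \eqref{nR}, \eqref{size} and $n\Delta^2\ge Cd_0\log p$, the last term of \eqref{final} is again at most $1/(np)$. This proves (a).

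In case (b) we have $\omega(G)=1/I_G$, and we return to \eqref{basic}. There are at most $(N+1)^N\le p^{2p^2}$ colored graphs, and each has $d_G\le p^2$ and $g\le2p^2$. By Lemmas \ref{far} and \ref{constants}, the terms $\beta_G$ contribute at most $2^\delta p^{78p^2}e^{-nR^2/2000}$. As $p^2\le\log n$, this is at most $1/(np)$ for large $n$.

A graph $G$ is determined by the sets $\cU$ and $\mathcal V$ in \eqref{coordinates}. So at most $p^{2h}2^{Nq}$ graphs have given values of $h$ and $q$. Since $d_G\le d_0+q$, Lemma \ref{constants} bounds $\{\omega(G)/\omega(G_0)\}^{1/2}$ by $p^{2q}$ if $h=0$, and by $\Xi p^{2q}$ otherwise. Also $2^Np^4\le e^{2p^2}\le n^{1/100}$. By Lemma \ref{near}, the terms $\alpha_G$ contribute at most
\[
(np)^{0.08}\sum_{q\ge1}n^{-0.19q}+\Xi\sum_{h\ge1}(np)^{3h}e^{-n\Delta^2h/(2400\kappa^2)}\sum_{q\ge0}n^{-0.19q}\le2p^{0.08}n^{-0.11}+\frac1{np}.
\]
Because $p^2\le\log n$, the right side of \eqref{basic} is at most $(np)^{-1/10}$ for large $n$. \qed

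\subsection{Proof of Theorem \ref{fano}}

For $i=1,\dots,p$, let $K^{(i)}$ be the identity matrix with its $i$th diagonal entry increased by $\Delta$. These matrices lie in $\cK(2,\Delta,1)$, and their colored graphs are distinct because $p\ge3$. The Kullback--Leibler divergence of the law of $\bX$ under $K^{(i)}$ from its law under $I$ is
\[
\frac n2\Big\{\log(1+\Delta)-\frac\Delta{1+\Delta}\Big\}\le\frac{n\Delta^2}4 .
\]
So the mutual information $\mathcal I$ between $\bX$ and a uniformly chosen index $i$ is at most $n\Delta^2/4$. By Fano's inequality, any guess of the index is wrong with probability at least $1-(\mathcal I+\log2)/\log p$. \qed

\subsection{Proof of Theorem \ref{examples}}

We keep the notation of the proof of Theorem \ref{main}. In all three parts $p\to\infty$.

(a) Let $G$ have one vertex class and the one edge class $u=\{(i,l):i<l,\ S_{il}<0\}$. Put $\zeta=\tr(S+D)$ and $\xi=-\langle T^u,S\rangle=2\sum_{i<l}\max(-S_{il},0)$. Each summand has mean $\{1+o(1)\}\{n/(2\pi)\}^{1/2}$ and variance at most $n$. Summands with disjoint indices are independent, so $\xi$ has variance $O(np^3)$. With probability tending to one, therefore, $\xi\ge p^2\sqrt n/4$ and $\zeta\le2np$. We work on this event.

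Substituting $K=x(I+yT^u)$ and integrating over $x$ gives
\[
\frac{Z_G}{Z_0}=\frac{mp+2}{\zeta}\int_{\{y:\,I+yT^u\succ0\}}|I+yT^u|^{m/2}(1-y\xi/\zeta)^{-mp/2-2}\,dy .
\]
Let $y_0=\min\{1/(16\sqrt n),1/(2p)\}$ and $y_0/2\le y\le y_0$. Since $\|yT^u\|\le1/2$ and $\tr T^u=0$, we have $\log|I+yT^u|\ge-y^2p^2$. The logarithm of the integrand is then at least
\[
mp^2\Big(\frac y{16\sqrt n}-\frac{y^2}2\Big)\ge\frac{\sqrt n\,p^2y_0}{64}.
\]
Lemma \ref{constants} gives $I_G/I_{G_0}\le2^\delta p^{13}$. Hence
\[
\frac{p(G\mid\bX)}{p(G_0\mid\bX)}\ge c\,p^{-14}n^{-1/2}\exp\Big\{\min\Big(\frac{p^2}{1024},\frac{p\sqrt n}{128}\Big)\Big\},
\]
which tends to infinity when $p^2\ge1024\log n$.

(b) There are $2^{p-1}-1$ graphs $G$ with two vertex classes and no edges. Let $v$ be a class of such a graph. On $\Omega$ we have $F(xI+yT^v)\ge F(xI)/e$ for $x>0$ and $0\le y\le(np)^{-3}$. So $Z_G\ge e^{-1}(np)^{-3}Z_0$. The posterior odds against $G_0$ are thus at least $e^{-1}(2^{p-1}-1)p^{-2a}(np)^{-3}$ on $\Omega$. This tends to infinity when $p\ge5\log n$.

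(c) Let $B_{il}$ be the Legendre symbol of $i-l$ modulo $p$, and let $\one$ be the vector of ones. This is the matrix of Paley's construction. It is symmetric, with zero diagonal, and satisfies $B\one=0$ and $B^2=pI-\one\one^\top$. Thus $K_0=I+\Delta B$ lies in $\cK(2,\Delta,p)$. Its graph $G_0$ has one vertex class and two edge classes, each of size $b=p(p-1)/4$.

The derivation of \eqref{net} uses only \eqref{D}, the eigenvalue bounds and the fact that $n$ is large. Applied to the whole of $P_{G_0}$, with $\varphi\ge0$, it gives $\E(Z_0^{1/2}1_\Omega)\le c(np)^{18}$. So $Z_0\le(np)^{37}$ with probability tending to one.

Let $G_1$ be obtained from $G_0$ by deleting the edge class with the negative value. The matrix $K_1=K_*+(m/n)\Delta\one\one^\top$ lies in $P_{G_1}$, and $K_1\succeq K_*$. The variable $\one^\top S\one/p$ has the $\chi^2_n$ distribution, and $\one^\top D\one\le p\sqrt n$. With probability tending to one, therefore,
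\[
\log F(K_1)\ge-\frac{m\Delta}{2n}\,\one^\top(S+D)\one\ge-n\sqrt p\ge-p^2 .
\]
The averaging argument of Lemma \ref{denominator}, applied at $K_1$, gives $Z_{G_1}\ge(np)^{-2}F(K_1)$. Finally, $w(G_1)/w(G_0)=p^{2a(b+1)}/(b!)^2\ge p^{(2a-4)b}$. It follows that, with probability tending to one,
\[
\frac{p(G_1\mid\bX)}{p(G_0\mid\bX)}\ge(np)^{-39}e^{-p^2}p^{(2a-4)p(p-1)/4},
\]
and the right side tends to infinity. \qed

\end{document}
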